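# A Signed Sampling Theorem for Bandlimited Signals on Vertex-Transitive Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—A graph signal of bandwidth $B$ is determined by $B$ well-chosen real samples. Much less is known when a sample is only the sign of a vertex value or of a difference along an edge. In this paper, we prove a sampling theorem for such signs on all finite connected vertex-transitive graphs of bounded degree. When the cutoff frequency is small and $B$ is large, $O(B)$ random signs recover the direction of a uniformly distributed low-pass signal to any prescribed accuracy. The constant depends only on the accuracy and the degree, and no dithering is used. Greedy online bisection achieves the same accuracy with an additional logarithmic factor. The edge samples are essential: on a cycle, the signs of all vertices leave an error bounded away from zero. The proof splits the signal into a weakly correlated part and a part that converges to a Gaussian field on a nilpotent Lie group.**

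***Index Terms*—Graph signal processing, sign information, online sampling, approximate groups, nodal sets.**

## I. Introduction

Many measurements on networks report only whether a value is positive, or which of two neighboring values is larger. Liu, Feng, Ji and Hu [1] formulated the recovery of a bandlimited graph signal from these two kinds of signs. They select samples that bisect the region of consistent signals, and prove that this removes at least $1-1/e$ of the volume that an optimal policy removes.

That guarantee does not bound the recovery error. It leaves open whether the signs determine the direction of the signal at all, and how many are needed. The measurement vectors are fixed by the graph and strongly correlated, so results for random sensing matrices do not apply. Even a cycle is problematic, since a typical low-pass signal with $B$ degrees of freedom changes sign only about $0.577B$ times.

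We answer both questions for vertex-transitive graphs of bounded degree. This class contains cycles, tori, and Cayley graphs of arbitrary finite groups with boundedly many generators. No assumption is made on volume growth. Our contributions are as follows.

1. Any sampling policy that can predict most signs also recovers the direction (Theorem 1).
2. Consequently, $O(B)$ random samples suffice, which is the optimal order, and the bisection policy of [1] succeeds with $O(B\log(2N/B))$ samples on $N$ vertices (Theorem 2).
3. Edge samples are necessary on cycles (Theorem 3). They can be omitted unless the mean passband eigenvalue is close to its one-dimensional value.

Section II reviews related works, and Section III describes the model. Section IV states the results, and Section V gives the analysis. Section VI concludes, and the longer proofs are in the appendices. Table I lists the main symbols.

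**TABLE I: NOTATIONS**

| Notation | Description |
|---|---|
| $N,\ d$ | number of vertices, degree |
| $\lambda,\ \bar\lambda,\ B$ | cutoff, mean passband eigenvalue, bandwidth |
| $u_v$ | unit measurement vector of vertex $v$ |
| $\mu$ | uniform measure of total mass $B$ |
| $\Sigma$ | posterior covariance of the coefficients |
| $P_m$ | projection onto the nilpotent part of level $m$ |
| $\mathbb G,\ \mathcal L,\ \mathcal H$ | limit group, Laplacian and signal space |

## II. Related Works

### A. Recovery of Signals from 1-bit Quantization

For Gaussian sensing matrices, consistency with the observed signs implies a small angular error [2]. The error bounds that we know for one-bit graph signals modify the measurement. Goyal and Kumar [3] use dithering, and Maly and Veselovska [4] reshape the signal before quantizing it. Neither applies to the signs of the signal itself.

On the line, Logan [5] proved uniqueness from zero crossings for nondegenerate signals occupying less than an octave. Bar-David [6] gave a negative result for Gaussian signals. Additional timing information has been proposed as an aid to recovery [7]. In several Euclidean variables, irreducibility gives uniqueness for periodic signals [8]. These uniqueness results use exact crossing locations. To our knowledge, no earlier result gives an error bound for the model of [1] that is uniform over graphs and bandwidths.

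### B. Large-Scale Structure of Transitive Graphs

The theorem of Breuillard, Green and Tao [9] has been used to describe transitive graphs under diameter or growth assumptions [10], [11]. We apply it to the correlations of the signal instead, using [12] and the sampling argument of Croot and Sisask [13]. Our construction of the limit Laplacian uses the harmonic correctors familiar from nilpotent covering graphs [14]. The uniqueness argument adapts the idea of Terracini's lemma and the general position theorem for curves [15] to stationary random operators.

## III. Graph Signals and Sign Information

### A. System Model

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite, connected, vertex-transitive graph with $N$ vertices and degree $d$. Its Laplacian is $(Lg)_v=\sum_{w\sim v}(g_v-g_w)$. The columns of $U_B$ are orthonormal eigenvectors for all $B$ eigenvalues in $[0,\lambda]$, and $\bar\lambda$ is the mean of these eigenvalues.

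The signal is $U_Bh$, with $h$ uniform on the unit sphere. This is the prior underlying the transition probabilities in [1]. Write $h=\xi/\|\xi\|$, where $\xi$ is standard Gaussian in $\mathbb R^B$. Let $u_v$ be $\sqrt{N/B}$ times row $v$ of $U_B$, and put $x_v=\langle u_v,\xi\rangle$. Sampling a vertex returns $\operatorname{sgn}x_v$, and sampling an edge returns $\operatorname{sgn}(x_v-x_w)$.

Automorphisms act orthogonally on $\mathbb R^B$ by $\gamma u_v=u_{\gamma v}$. If $\mu$ gives each vertex mass $B/N$, then

$$\|u_v\|=1,\qquad \int u_vu_v^\top\,d\mu=I,\qquad \sum_{w\sim v}\|u_v-u_w\|^2=2\bar\lambda\le2\lambda. \tag{1}$$

### B. Feasible Region

A policy may be adaptive and randomized. Its observations $O$ define the *feasible region* of consistent unit vectors. We estimate $h$ by the normalized centroid $\hat h$ of this region, which is the direction of $\mathbb E[\xi\mid O]$. The *recovery error* is $\mathbb E\arccos\langle h,\hat h\rangle$.

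Given $O$, the vector $\xi$ is a Gaussian restricted to a convex cone. The Brascamp–Lieb inequality [16] gives

$$0\preceq\Sigma:=\operatorname{Cov}(\xi\mid O)\preceq I. \tag{2}$$

The *prediction error* is the expected fraction of $\mathcal V\cup\mathcal E$ on which the most likely sign, given $O$, is wrong.

## IV. The Sampling Theorem

**Theorem 1.** *For every $d$ and $\delta>0$ there is $\eta>0$ with the following property. Let $\mathcal G$ be any finite connected vertex-transitive graph of degree $d$, and suppose that $\lambda\le\eta$ and $B\ge1/\eta$. Then every policy with prediction error at most $\eta$ has recovery error at most $\delta$.*

*If also $|\bar\lambda/\lambda-1/3|\ge\delta$, it is enough that the prediction error on the vertices be at most $\eta$.*

The proof is in Section V. A uniformly drawn point of the feasible region then has error at most $2\delta$. The theorem applies in particular to the GSS algorithm of [1] when it is run to its stopping criterion, since the prediction error is then zero.

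The *bisection policy* of [1] takes the sample that divides the feasible volume most evenly. Edges whose sign is identically zero are ignored.

**Theorem 2.** *Under the hypotheses of Theorem 1, there is $C=C(d,\delta)$ such that the recovery error is at most $\delta$ after either*

1. *$M\ge CB$ independent uniform samples from $\mathcal V\cup\mathcal E$, or*
2. *$M\ge CB\log(2N/B)$ steps of the bisection policy.*

*Conversely, any policy and estimator with recovery error at most $1/2$ need a budget $M\ge B/6$.*

*Proof.* Homogeneous halfspaces in $\mathbb R^B$ have VC dimension $B$. For $M\ge2B$, random sampling therefore has prediction error $O((B/M)\log(M/B))$ [17].

For bisection, let $p_t$ be the largest conditional probability of a minority sign at step $t$. The selected sign has conditional entropy at least $2p_t$ bits. The prediction error at step $t$ is at most $\mathbb Ep_t$ and is nonincreasing in $t$. There are at most $(edN/B)^B$ full sign patterns. Hence the prediction error after $M$ steps is at most $B\log_2(edN/B)/(2M)$. Theorem 1 now gives both upper bounds.

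For the converse, fix the internal randomness. There are at most $2^M$ outputs, and each $\langle h,a\rangle$ with $\|a\|=1$ is subgaussian with variance parameter $1/B$. Thus $1/2\le\mathbb E\langle h,\hat h\rangle\le\sqrt{2M\ln2/B}$. ∎

**Theorem 3.** *There is an absolute constant $c>0$ such that, on any cycle with $\lambda<4$ and $B\ge1/c$, every estimator that uses only vertex signs has recovery error at least $c$.*

The proof is in Appendix H.

## V. Analysis

Suppose that Theorem 1 fails. Then there is a sequence of examples in which $\lambda\to0$, $B\to\infty$ and the prediction error tends to zero, while the recovery error exceeds $\delta$. We suppress the index and pass to subsequences freely. Since $\|\xi\|^2/B\to1$ in probability, we may assume that

$$\mathbb E\operatorname{tr}\Sigma\ge\alpha B\quad\text{for some fixed }\alpha>0. \tag{3}$$

Fix a vertex $o$ and $d$ automorphisms taking $o$ to its neighbors. They generate a transitive group $\Gamma$. Compose the policy with a known, uniformly random element of $\Gamma$. Neither error changes, and the law of $(\xi,\Sigma)$ becomes $\Gamma$-invariant. Every vertex or edge orbit has at least $N/2$ elements, so each individual sign is now predicted with error probability $o(1)$.

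### A. Sign Changes as Exact Samples

**Lemma 1.** *Let $a,a'$ be unit vectors, each proportional to the measurement vector of a vertex or an edge. Then*

$$\mathbb E\big[\langle a,\Sigma a\rangle\,1\{\langle a,\xi\rangle\langle a',\xi\rangle<0\}\big]\le\|a-a'\|^2+o(1).$$

*Proof.* The event $A$ in the statement differs by probability $o(1)$ from an event $A'$ determined by $O$. We have $\mathbb E[\langle a,\Sigma a\rangle1_{A'}]\le\mathbb E[\langle a,\xi\rangle^21_{A'}]$. Replacing $A'$ by $A$ changes each side by $o(1)$. On $A$, we have $|\langle a,\xi\rangle|\le|\langle a-a',\xi\rangle|$. ∎

The posterior uncertainty therefore vanishes at sign changes. We must show that there are enough sign changes to remove it everywhere.

### B. Decomposition of the Signal

Let $\Lambda_m$ be the intersection of all subgroups of $\Gamma$ of index at most $m$. It is normal, and its index is bounded in terms of $d$ and $m$, because $\Gamma$ has $d$ generators. Let $K_m$ be the $(m+1)$-st term of the lower central series of $\Lambda_m$. These normal subgroups decrease with $m$.

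Let $P_m$ project onto the $K_m$-fixed vectors of $\mathbb R^B$. It commutes with $\Gamma$. Put $u_v^\perp=(I-P_m)u_v$.

**Lemma 2.** *For every $\epsilon>0$ there is $m_0$ such that, whenever $m\ge m_0$ and $\lambda\le1/m_0$,*

$$\mu\{v:|\langle u_o^\perp,u_v^\perp\rangle|>\epsilon\}\le\epsilon.$$

We may assume that $\|P_mu_o\|^2=\operatorname{tr}P_m/B$ converges to a number $\beta_m$ for every $m$. A weakly correlated remainder of positive variance would act as dithering, which is incompatible with (3).

**Lemma 3.** *Under (3), $\beta_m\to1$ as $m\to\infty$.*

These lemmas are proved in Appendices A and B.

### C. The Scaling Limit

Put $r=\lambda^{-1/2}$. Equip $\bar{\mathcal V}=\mathcal V/K_m$ with the image of $\mu$ and with the quotient graph distance divided by $r$.

**Lemma 4.** *Fix $m$ with $\beta_m>0$. The spaces $\bar{\mathcal V}$ are uniformly volume doubling. Along a subsequence, the following hold.*

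1. *They converge, in the pointed measured Gromov–Hausdorff sense, to a noncompact connected nilpotent Lie group $\mathbb G$ with Haar measure. Left translations are limits of elements of $\Gamma$.*
2. *The limit distance is left-invariant. It is comparable to the Carnot–Carathéodory distance of some left-invariant fields $X_i$ that generate the Lie algebra. Put $\mathcal L=-\sum_iX_i^2$.*
3. *The kernels $\langle u_v,P_mu_w\rangle$ converge locally uniformly to the kernel of a left-invariant operator $R$ with*
$$1_{[0,1)}(\mathcal L)\preceq R\preceq1_{[0,1]}(\mathcal L). \tag{4}$$
*Their images under $r^2L$ converge to the kernel of $\mathcal LR$.*

The proof is in Appendix C. We write $o$ also for the identity of $\mathbb G$.

Let $\mathcal H\subset L^2(\mathbb G)$ be the closure of the range of $R$. By (4), $\mathcal L$ is a contraction of $\mathcal H$ into itself. Hörmander's local estimates [18] give, for every left-invariant differential operator $T$,

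$$|Tg(p)|^2\le C_T\sum_{j\le j_T}\int_{\operatorname{dist}(p,\cdot)\le1}|\mathcal L^jg|^2. \tag{5}$$

Thus $\mathcal H$ has a smooth reproducing kernel $\kappa_p$. Moreover, $g\mapsto(Tg(z_i))_i$ is bounded from $\mathcal H$ to $\ell^2$ whenever unit balls contain boundedly many $z_i$.

Functions in $\mathcal H$ vanish at infinity by (5), so the subgroup $\mathbb S=\{p:\kappa_p=\kappa_o\}$ is compact. Compact subgroups of connected locally compact nilpotent groups are central. The map $p\mapsto\kappa_p$ is an injective immersion of $\mathbb G/\mathbb S$. We call $\nu=\dim(\mathbb G/\mathbb S)\ge1$ the *effective dimension*.

### D. Uniqueness in the Limit

Let $f$ be the smooth centered Gaussian field whose covariance is the kernel of $R$. A *probe* is a curve $t\mapsto p\exp(tY)$, $0\le t\le1$, where $Y$ is one of the fields $X_i$. A zero on a probe is *simple* if the derivative along the probe exists there and is nonzero.

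**Lemma 5.** *Suppose that $\nu\ge2$. Let $q$ be a continuous left-stationary field, independent of $f$, with $\mathbb E|q(p)-q(p')|^2\le C\operatorname{dist}(p,p')^2$. Put $F=f+q$.*

1. *On each fixed probe, almost surely all zeros of $F$ are simple.*
2. *Almost surely, the only $g\in\mathcal H$ that vanishes at the zeros of $F$ on almost every probe is $g=0$.*

In dimension one we need the edges. Let $PW$ consist of the real functions in $L^2(\mathbb R)$ with spectrum in $[-1,1]$.

**Lemma 6.** *Let $f$ be the Gaussian process with covariance $\sin(t-s)/(t-s)$. Almost surely, if $g\in PW$ vanishes at the zeros of $f$, and $g'$ vanishes at the zeros of $f'$, then $g=0$.*

**Lemma 7.** *Suppose that $\beta_m\to1$ and that $\nu=1$ for all large $m$. Then $\bar\lambda/\lambda\to1/3$. Along a subsequence, there are vertex vectors $a_t$ and normalized edge vectors $b_t$, for $t\in\mathbb Q$, whose inner products converge to those of $\kappa_t/\|\kappa_t\|$ and $\partial_t\kappa_t/\|\partial_t\kappa_t\|$ in $PW$.*

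These lemmas are proved in Appendices D–G.

### E. Proof of Theorem 1

By Lemma 3, one of the following cases occurs.

*Case 1: $\nu\ge2$ for some $m$ with $\beta_m>1-\alpha/4$.*

Intersect the range of $P_m$ with the spectral subspace of $\Sigma$ for eigenvalues at least $\alpha/2$. Let $\Pi$ project onto the intersection. By (2) and (3),

$$\Pi\preceq P_m,\qquad \Pi\preceq(2/\alpha)\Sigma,\qquad \mathbb E\operatorname{tr}\Pi\ge\alpha B/4.$$

The kernel $k(v,w)=\langle u_v,\Pi u_w\rangle$ is defined on $\bar{\mathcal V}$ and is uniformly Lipschitz. It satisfies $\mathbb Ek(o,o)\ge\alpha/4$.

The signal itself need not be constant on $K_m$-orbits, so we replace it by a random quantile. Write $x_v=f_v+x_v^\perp$, where $f_v=\langle P_mu_v,\xi\rangle$. Choose $J$ independently and uniformly from $\{1,\dots,|K_m|\}$. Let $q_v$ be the $J$-th smallest entry of $(x^\perp_{\gamma v})_{\gamma\in K_m}$.

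The field $q$ lives on $\bar{\mathcal V}$, is stationary, and is independent of $f$. Sorting contracts $\ell^s$ distances. Hence, for every $s\ge1$,

$$\mathbb E|q_v-q_w|^s\le\mathbb E|x_v^\perp-x_w^\perp|^s\le C_s\operatorname{dist}(v,w)^s,$$

where we take the closest representatives of the two orbits.

Now $F_v=f_v+q_v$ is the $J$-th smallest entry of $(x_{\gamma v})_{\gamma\in K_m}$. Given $\xi$, the probability of $F_vF_w<0$ is therefore at most the fraction of $\gamma\in K_m$ with $x_{\gamma v}x_{\gamma w}<0$. Since $k$ is constant on orbits, Lemma 1 yields

$$\mathbb E[k(v,v)1\{F_vF_w<0\}]\le C\operatorname{dist}(v,w)^2+o(1). \tag{6}$$

By Kolmogorov's criterion and the Arzelà–Ascoli theorem, $(f,q,k)$ has a subsequential limit in law on $\mathbb G$. The limit satisfies the hypotheses of Lemma 5. By lower semicontinuity, it satisfies (6) without the $o(1)$ term.

Divide a probe into $j$ equal parts and sum (6) over them. The total is $O(1/j)$. By Fatou's lemma, $k(z,z)=0$ almost surely at every simple zero $z$ on the probe, and so $k(o,z)=0$.

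The kernel $k$ is dominated, in the positive definite order, by that of $R$. Hence $k(o,\cdot)\in R^{1/2}L^2\subset\mathcal H$. Lemma 5 gives $k(o,\cdot)=0$, which contradicts $\mathbb Ek(o,o)\ge\alpha/4$.

*Case 2: $\nu=1$ for all large $m$.*

Take the vectors of Lemma 7. Pass to a joint limit in law of their inner products with $\xi$ and of the matrix entries of $\Sigma$ between them. This gives the process $f$ of Lemma 6 and a random operator $0\preceq\Sigma_\infty\preceq I$ on $PW$. By (3), $\Sigma_\infty$ is nonzero with positive probability.

Apply Lemma 1 to consecutive $a_t$, and to consecutive $b_t$, and sum over fine subdivisions as above. It follows that $\Sigma_\infty\kappa_z=0$ at the zeros of $f$, and $\Sigma_\infty\partial_z\kappa_z=0$ at the zeros of $f'$. Lemma 6 shows that the range of $\Sigma_\infty$ is zero, a contradiction.

Edge signs were used only in Case 2, where $\bar\lambda/\lambda\to1/3$. This proves the second assertion as well. ∎

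## VI. Conclusion

On every bounded-degree transitive graph with many low frequencies, a number of vertex and edge signs proportional to the bandwidth determines a typical low-pass direction. The guarantee is an average over the uniform prior. It concerns the centroid or a random feasible point, rather than every feasible point. The proof gives no explicit dependence on $\delta$. It remains open whether $O_d(B\log(1/\delta))$ online samples always suffice, and how far transitivity can be weakened.

## Appendix A: Proof of Lemma 2

We use two results about finite subsets of groups.

- **[12, Theorem 5.2].** If $ab=a'b'$ has at least $c|E|^3$ solutions in $E$, there are $A,E_1\subset E$ with $|A|,|E_1|\ge c'|E|$ and $|AE_1|\le|E|/c'$. Here $c'>0$ depends only on $c$.
- **[9, Theorem 1.6].** Suppose that $D$ is symmetric, contains the identity, and $D^2$ is covered by $C$ left translates of $D$. Then there are subgroups $H\triangleleft\Gamma_0$ such that $H\subset D^4$, the group $\Gamma_0/H$ is nilpotent of step $O_C(1)$, and $O_C(1)$ left cosets of $\Gamma_0$ cover $D$.

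Give $\Gamma$ the uniform measure $\mu$ of mass $B$. Put $w=u_o^\perp$ and $\rho(\gamma)=\langle w,\gamma w\rangle$. By (1),

$$\int\langle a,\gamma w\rangle^2\,d\mu(\gamma)\le\|a\|^2\quad\text{for all }a. \tag{7}$$

Suppose that the conclusion fails. All constants below depend only on $\epsilon$. For one choice of sign, the symmetric set $E=\{\pm\rho>\epsilon\}$ has measure between $\epsilon/2$ and $\epsilon^{-2}$.

The average of $\gamma w$ over $E$ has norm at least $\epsilon$. Thus a fraction at least $\epsilon^2/2$ of the pairs in $E\times E$ satisfy $\rho(\gamma^{-1}\gamma')\ge\epsilon^2/2$. By (7), these quotients lie in a set of bounded measure. The Cauchy–Schwarz inequality now verifies the hypothesis of the first result, and we obtain $A$ and $E_1$.

Let $b$ be the average of $\gamma w$ over $E_1$. Then $\|b\|\le1$, $|\langle b,w\rangle|\ge\epsilon$ and $P_mb=0$. Put

$$D_t=\{\gamma:\|\gamma b-b\|\le t\},\qquad \tau=\epsilon/20.$$

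We first show that $D_\tau$ is large, following [13]. Let $l=\lceil8/\tau^2\rceil$. By Chebyshev's inequality, at least half of the tuples in $E_1^l$ satisfy $\|l^{-1}\sum_i\gamma_iw-b\|\le\tau/2$. Call this set of tuples $\mathcal T$. Its diagonal translates $a\mathcal T$, $a\in A$, lie in $(AE_1)^l$, which has size $O(|\mathcal T|)$. Some tuple therefore lies in $a\mathcal T$ for at least $c|A|$ elements $a$. Any two such elements satisfy $\|ab-a'b\|\le\tau$. Hence $\mu(D_\tau)\ge c$.

Let $S$ consist of the identity, the $d$ generators and their inverses. Let $k=\lfloor\epsilon/(4\sqrt{2\lambda})\rfloor$. By (1), elements of $S^k$ move $w$ by at most $\epsilon/4$. So $|\langle\gamma b,w\rangle|\ge\epsilon/2$ on $S^kD_{5\tau}$, and (7) bounds the measure of this set.

Take a maximal disjoint family of sets $\gamma D_\tau$ with $\gamma\in S^kD_{4\tau}$. It shows that boundedly many left translates of $D_{2\tau}$ cover $S^kD_{4\tau}$. Apply the second result to $D_{2\tau}$. Then $S^k$ meets boundedly many left cosets of $\Gamma_0$.

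The number of cosets met by $S^j$ increases strictly until all are met. For small $\lambda$, the index of $\Gamma_0$ is therefore bounded. For large $m$ we get $\Lambda_m\subset\Gamma_0$ and $K_m\subset H\subset D_{8\tau}$. Averaging over $K_m$ gives $\|b\|=\|b-P_mb\|\le8\tau<\epsilon$, a contradiction. ∎

## Appendix B: Proof of Lemma 3

Suppose that $\beta=\sup_m\beta_m<1$, and fix a small $\sigma>0$. By (1), some $u_v$ is almost orthogonal to $u_o$. Moving along a path, we find $o'$ with $\|u_o-u_{o'}\|\to\sigma$. For $\gamma\in\Gamma$, put

$$\psi_\gamma=1\{x_{\gamma o}x_{\gamma o'}<0\},\qquad \tilde\psi_\gamma=\mathbb E[\psi_\gamma\mid P_m\xi],\qquad \phi_\gamma=\psi_\gamma-\tilde\psi_\gamma.$$

Let $k=\langle u_o,\Sigma u_o\rangle$, so that $0\le k\le1$ and $\mathbb Ek\ge\alpha$.

*Upper bound.* Let $T=\int\phi_\gamma u_{\gamma o}u_{\gamma o}^\top\,d\mu(\gamma)$. Invariance, (2) and the Cauchy–Schwarz inequality give

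$$|\mathbb E[k\phi_1]|^2=\big|B^{-1}\mathbb E\operatorname{tr}(\Sigma T)\big|^2\le\int\mathbb E[\phi_1\phi_\gamma]\,\langle u_o,u_{\gamma o}\rangle^2\,d\mu(\gamma). \tag{8}$$

The quantity $\mathbb E[\phi_1\phi_\gamma]$ is the difference of two probabilities of the form $\mathbb P(Z_1Z_2<0,\ Z_3Z_4<0)$, for Gaussian variables of unit variance. In the second, the component $(I-P_m)\xi$ is resampled for $Z_3,Z_4$. Such a probability is uniformly continuous on the compact set of correlation matrices. Let $\omega$ be its modulus of continuity.

By Lemma 2, for large $m$ the two matrices differ entrywise by at most $\epsilon$, outside a set of $\gamma$ of measure $4\epsilon$. Lemma 1 and (8) now give

$$\mathbb E[k\tilde\psi_1]\le\sigma^2+\sqrt{\omega(\epsilon)+4\epsilon}+o(1). \tag{9}$$

*Lower bound.* Put $y=(x_o+x_{o'})/2$ and $\Delta=(x_o-x_{o'})/2$. The signs differ exactly when $|y|<|\Delta|$. Given $P_m\xi$, these variables are independent, because $\|u_o^\perp\|=\|u_{o'}^\perp\|$. For small $\sigma$, the conditional variance of $y$ lies in $[(1-\beta)/2,1]$.

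Unconditionally, $\Delta$ is centered Gaussian with standard deviation $\sigma/2+o(1)$. By Markov's inequality, with probability at least $1-\alpha/2$,

$$|\mathbb E[y\mid P_m\xi]|\le C_\alpha,\qquad \mathbb P(|\Delta|\ge c_\alpha\sigma\mid P_m\xi)\ge1/2.$$

On this event $\tilde\psi_1\ge c\sigma$, where $c$ depends only on $\alpha$ and $\beta$. Thus $\mathbb E[k\tilde\psi_1]\ge c\alpha\sigma/2$. Choosing first $\sigma$ and then $\epsilon$ small contradicts (9). ∎

## Appendix C: Proof of Lemma 4

Constants in this appendix may depend on $d$, $m$ and $\beta_m$.

*Step 1: a fixed covering graph.* Choose representatives $v_1=o,\dots,v_k$ of the $\Lambda_m$-orbits that are the vertices of a subtree of $\mathcal G$. The orbits have equal size, since $\Lambda_m$ is normal. Hence, in each orbit of oriented edges from $\Lambda_mv_i$ to $\Lambda_mv_j$, as many edges leave $v_i$ as enter $v_j$.

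Match these two sets of edges. For each edge $e$ leaving $v_i$, choose $a_e\in\Lambda_m$ taking its partner to $e$. Tree edges oriented away from $o$ are matched with themselves, with $a_e=1$. The edges $e$ define a connected multigraph $\mathcal G_0$ on $\{1,\dots,k\}$. There are finitely many possibilities, so we may assume that $\mathcal G_0$ and its tree are fixed.

Let $\mathsf F$ be the free $m$-step nilpotent group with a generator $\mathsf a_e$ for each non-tree edge, and put $\mathsf a_e=1$ on the tree. Join $(\gamma,i)$ to $(\gamma\mathsf a_e,j)$ whenever $e$ goes from $i$ to $j$. This defines a connected undirected graph $\tilde{\mathcal G}$.

The homomorphism $\mathsf F\to\Lambda_m/K_m$ gives a map $\pi(\gamma,i)=\gamma v_i\in\bar{\mathcal V}$. By the matching, the forward edges at a vertex correspond to the $d$ edges at its image, and so do the backward edges. Therefore $\pi$ maps balls onto balls, and

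$$\tilde L(g\circ\pi)=2(Lg)\circ\pi. \tag{10}$$

*Step 2: the limit space.* The group $\mathsf F$ is a cocompact lattice in the free nilpotent Lie group $\mathbb F$, which has dilations $\delta_t$. So $\tilde{\mathcal G}$ is quasi-isometric to $\mathbb F$ with its Carnot–Carathéodory distance. Every ball is covered by boundedly many balls of half the radius. This passes to $\bar{\mathcal V}$, where transitivity turns it into volume doubling.

Map $p\in\mathbb F$ to $\pi(\gamma,1)$, where $\gamma$ is a lattice point nearest to $\delta_rp$. Up to additive errors $O(1/r)$, these maps are uniformly Lipschitz, and a ball of radius $t$ is covered by the image of a ball of radius $Ct$.

The pulled-back distances thus converge along a subsequence to a left-invariant pseudometric. The limit space is a proper metric space $\mathbb F/\mathbb S_0$, with $\mathbb S_0$ closed. Its distance is comparable to the quotient distance.

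The closure of the image of $\mathbb F$ in the isometry group is connected, nilpotent and locally compact. Its point stabilizers are compact, hence central, hence trivial. So $\mathbb S_0$ is normal, and $\mathbb G=\mathbb F/\mathbb S_0$ is a Lie group.

*Step 3: the measure.* By doubling, a tent function of rescaled radius $C$ has Rayleigh quotient at most $\lambda$ when $C$ is large. Center such functions at a maximal $3C$-separated set. The min–max principle shows that there are at most $B$ centers. So balls of radius $3C$ have measure at least $1$. By doubling, balls of any fixed radius have measure bounded below.

Let $R_T$ be the kernel of $1_{[0,T]}(r^2L)$ on $L^2(\bar{\mathcal V},\mu)$, and let $D_T$ be its constant diagonal. The computation in (1) gives $\|R_T(v,\cdot)-R_T(w,\cdot)\|^2\le2T\lambda D_T$ for neighbors. Thus $R_T(o,\cdot)\ge D_T/2$ on the ball $U$ of radius $(2T)^{-1/2}$, and

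$$D_T=\int R_T(o,\cdot)^2\,d\mu\ge D_T^2\,\mu(U)/4.$$

This bounds $D_T$ for each $T$. Since $D_1\to\beta_m>0$, it also bounds the measures of balls from above. The measures therefore converge subsequentially to a Haar measure. The total mass $B$ diverges, so the diameters diverge and $\mathbb G$ is noncompact.

*Step 4: the Laplacian.* Take the edges of $\mathcal G_0$ with both orientations. Write $\mathsf a_e=\exp Y_e$, with $Y_e$ changing sign under reversal, and let $i(e),j(e)$ be the endpoints. Solving a Laplace equation on $\mathcal G_0$, choose $Z_i$ in the span of the $Y_e$ so that the fields

$$X_e=Y_e+Z_{j(e)}-Z_{i(e)}$$

sum to zero over the edges leaving each vertex. Summing around cycles shows that the $X_e$ and the $Y_e$ have the same span.

Solving another Laplace equation, choose left-invariant second-order operators $D_i$ so that

$$\sum_{i(e)=i}\Big(\tfrac12Y_e^2+Y_eZ_{j(e)}+D_{j(e)}-D_i\Big)$$

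does not depend on $i$. Averaging over $i$, its value is $\frac1{2k}\sum_eY_eX_e=\frac1{2k}\sum_eX_e^2$. Call this operator $-2\mathcal L$. The fields in the lemma are the nonzero images of the $X_e/\sqrt{4k}$ in $\mathbb G$.

For $\phi\in C_c^\infty(\mathbb F)$, put

$$\phi_r(\gamma,i)=(\phi+r^{-1}Z_i\phi+r^{-2}D_i\phi)(\delta_{1/r}\gamma).$$

Taylor's formula gives $r^2\tilde L\phi_r=2(\mathcal L\phi)\circ\delta_{1/r}+O(1/r)$. Summation by parts and (10) now show the following. If functions on $\bar{\mathcal V}$ converge locally uniformly to $g$, and their images under $r^2L$ converge locally uniformly to $g_1$, then $\mathcal Lg=g_1$ in distributions.

*Step 5: the covariance.* Let $I$ be $[0,1]$ or $(1,T]$ with $T$ an integer. Write $a$ for its midpoint and $b$ for its half-length. By Step 3, the kernels of $(r^2L-a)^j1_I(r^2L)$ are bounded and uniformly Lipschitz for each $j$. We may assume that they all converge.

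Let $R_I$ be the limit operator for $j=0$. It is a positive contraction, and Step 4 gives $\|(\mathcal L-a)^jR_I\|\le b^j$. Since $\mathcal L$ is essentially self-adjoint on $C_c^\infty$, the range of $R_I$ lies in the spectral subspace of $\bar I$. With $R=R_{[0,1]}$, this is the upper bound in (4).

A compactly supported Lipschitz function has discrete approximations of bounded $r^2L$-energy. Their squared norm above frequency $T$ is $O(1/T)$. Hence $R+R_{(1,T]}$ tends strongly to the identity as $T\to\infty$. The second term annihilates the spectral subspace of $[0,1)$, which gives the lower bound. ∎

## Appendix D: A Constant Rank Argument

Let $\Xi$ be a left-stationary point process of probes, independent of $(f,q)$. Assume a deterministic bound on the number of starting points in a unit ball.

Each probe $\ell$ has a direction $Y_\ell$ and carries a left-invariant differential operator $T_\ell$ from a finite list. A measurable equivariant rule, depending on $(f,q,\Xi)$, declares some probes *active*. On each active probe it selects a simple zero $z_\ell$ of $T_\ell f+q$. We require the slope $s_\ell$ there to satisfy $|s_\ell|\ge c$ for a fixed $c>0$. Define

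$$A:\mathcal H\to\ell^2(\Xi),\qquad (Ag)_\ell=T_\ell g(z_\ell),$$

with zero entries on inactive probes. This operator is bounded by (5).

The bounded equivariant random operators on finite sums of copies of $\mathcal H$ and $\ell^2(\Xi)$ form a von Neumann algebra with a finite faithful trace. On $\mathcal H$ the trace of $S$ is $\mathbb E\langle S\kappa_o,\kappa_o\rangle$. On $\ell^2(\Xi)$ it is the expected sum of diagonal entries per unit volume. The trace identity is the mass transport principle, valid since $\mathbb G$ is unimodular; compare [19].

Dimensions and ranks in Appendices D–F refer to this trace, unless a space is called finite-dimensional. In particular, $\dim\mathcal H=\|\kappa_o\|^2<\infty$.

The affiliated operators form a topological algebra under convergence in measure [20]. Rank is lower semicontinuous in this topology. Indeed, the limit is bounded below on a subspace of almost its full rank, and the error is small off a subspace of small dimension.

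Call an active probe *free* if its coordinate vector lies in $\overline{\operatorname{ran}A}$. Free probes have intensity at most $\operatorname{rank}A\le\dim\mathcal H$.

**Lemma 8.** *Suppose that, almost surely, every finite family of active rows of $A$ is linearly independent. Then, almost surely, $Y_\ell T_\ell g(z_\ell)=0$ for every $g\in\ker A$ and every active probe that is not free.*

*Proof.* Let $\tilde f$ be an independent copy of $f$. Construct $A_\theta$ from $f_\theta=f\cos\theta+\tilde f\sin\theta$. It has the same law as $A$, and hence the same rank.

The law of $f_\theta$ does not depend on $\theta$. By Lusin's theorem, measurable functions of $(f_\theta,q,\Xi)$ are therefore continuous in probability at $\theta=0$. This applies to the activity of each probe and to its selected zero. Expanding the equation for that zero shows that its derivative along the probe, in probability, is $-T_\ell\tilde f(z_\ell)/s_\ell$.

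So the rows of $(A_\theta-A)/\theta$ converge in probability to those of

$$(\dot Ag)_\ell=-m_\ell\,T_\ell\tilde f(z_\ell),\qquad m_\ell=Y_\ell T_\ell g(z_\ell)/s_\ell,$$

with $m_\ell=0$ on inactive probes. This implies convergence in measure. The error rows of norm above $\epsilon$ form an operator whose rank tends to zero. The other rows form an operator $S$ with $\operatorname{trace}(S^*S)=O(\epsilon^2)$.

Let $Q$ project onto $\ker A^*$. Then

$$\begin{pmatrix}(I-Q)A_\theta\\ \theta^{-1}QA_\theta\end{pmatrix}\longrightarrow\begin{pmatrix}A\\ Q\dot A\end{pmatrix}\quad\text{in measure.}$$

The operators on the left have the rank of $A$. By lower semicontinuity, the limit has the same kernel as $A$. Almost surely, therefore,

$$g\in\ker A,\quad \dot Ag\in\ell^2\quad\Longrightarrow\quad\dot Ag\in\overline{\operatorname{ran}A}. \tag{11}$$

Condition on $(f,q,\Xi)$, and take $g\in\ker A$ and $y\in\ker A^*$. By (5), $m\in\ell^2$, so $\dot Ag\in\ell^2$ almost surely. Then (11) gives $\sum_\ell y_\ell m_\ell T_\ell\tilde f(z_\ell)=0$ almost surely. The variance of this sum is $\|R^{1/2}A^*(my)\|^2$. Since $R$ is injective on $\mathcal H$, we get $my\in\ker A^*$.

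Multiplication by $m$ is bounded and self-adjoint, so it commutes with $Q$. If $m_\ell\ne0$, column $\ell$ of $Q$ is thus supported on the finite set $\{\ell':m_{\ell'}=m_\ell\}$. This column is a finite linear relation among active rows, so it vanishes. Hence $\ell$ is free. ∎

The proof of (11) did not use independence of the rows. It also applies when $A$ records several left-invariant derivatives of $g$ at each $z_\ell$.

## Appendix E: Proof of Lemma 5

*Step 1: regularity of the zeros.* The moment bound makes $q$ almost surely absolutely continuous on each fixed probe. Fix probes $p_1(t),\dots,p_n(t)$ and condition on $q$.

Consider the tuples $t\in[0,1]^n$ for which the vectors $\kappa_{p_i(t_i)}$ are independent. By Gaussian regression, this set is covered by countably many boxes on each of which

$$f=\sum_{j\le n}\zeta_j\phi_j+f_0.$$

Here $\zeta$ is standard Gaussian and independent of $f_0$, the $\phi_j$ are smooth, and the matrix $(\phi_j(p_i(t_i)))$ is invertible. Given $f_0$, the equations $F(p_i(t_i))=0$ take the form $\zeta=\Psi(t)$.

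For $n=1$, the function $\Psi$ is absolutely continuous. It sends the points where its derivative is zero or undefined to a null set. This proves the first assertion.

For general $n$, the map $\Psi$ is differentiable wherever each $q(p_i(\cdot))$ is differentiable at $t_i$. By the case $n=1$, this holds almost surely at tuples of zeros. A null set of differentiability points has a null image [21, Lemma 7.25]. Together with Fubini's theorem, this gives the following.

> (∗) Let $\mathcal N\subset\mathbb G^n$ be a null set. For almost every choice of $n$ probes, almost surely no tuple of zeros on them with independent kernel vectors lies in $\mathcal N$.

*Step 2: generic translates.* We claim that, for finite-dimensional $W,E\subset\mathcal H$, the translate $pW$ meets $E$ only in zero for almost every $p$.

Suppose otherwise. Let $j\ge1$ be the largest integer such that, for some finite-dimensional $E$, the set

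$$\mathcal A_E=\{p:\dim(pW\cap E)\ge j\}$$

has positive measure. Dimensions in this step are ordinary ones. Choose such an $E$ of least dimension.

For $s$ near the identity, $\mathcal A_E\cap s\mathcal A_E$ has positive measure. For almost every $p$ in it, the space $pW\cap(E+sE)$ has dimension at most $j$. Hence $pW\cap E=pW\cap sE$, and $\mathcal A_{E\cap sE}$ has positive measure. Minimality gives $sE=E$.

Since $\mathbb G$ is connected, $E$ is invariant. The sum of the squares of an orthonormal basis of $E$ is then a positive integrable constant. This is impossible on a noncompact group.

*Step 3: general position.* We claim that the first zeros on independent probes, with absolutely continuous starting points, almost surely have independent kernel vectors.

Suppose that $\kappa_{z_1},\dots,\kappa_{z_{n+1}}$ is a minimal dependent family, with span $E$. The set $\{p\mathbb S:\kappa_p\in E\}$ is determined by $F$ and the last $n$ probes. It has countably many isolated points. Because $\nu\ge2$, the first probe almost surely avoids them.

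Thus $z_1\mathbb S$ is not isolated, and $E$ contains a nonzero tangent vector to the map $p\mapsto\kappa_p$ at $z_1$. This vector is orthogonal to $\kappa_{z_1}$. Let $W$ be spanned by $\kappa_o$ and the first derivatives of this map at $o$. Then

$$z_1W\cap\operatorname{span}(\kappa_{z_2},\dots,\kappa_{z_n})\ne\{0\}.$$

By Step 2, such tuples $(z_1,\dots,z_n)$ form a null set. So (∗) proves the claim.

*Step 4: double vanishing.* Put

$$Z=\overline{\{F>0\}}\cap\overline{\{F<0\}},\qquad \mathcal K=\{g\in\mathcal H:g|_Z=0\}.$$

The set $\{F=0\}$ is almost surely null. Let $U$ be a connected open set meeting $Z$. By Chow's theorem, a positive point and a negative point are joined within $U$ by finitely many pieces of probes. After a small left translation, no endpoint of a piece is a zero. Some piece then has endpoints of opposite signs. Consequently, a nonempty open set of probes have their first zero in $U$.

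Every $g$ in the second assertion therefore belongs to $\mathcal K$. It remains to prove that $\mathcal K=\{0\}$.

Take a Poisson process on $\mathbb G$, and delete every point that has another within distance one. Give the remaining points independent uniform directions. Let $\Xi_j$ be the union of the first $j$ of a sequence of independent copies of this process. At level $j$, a probe is active if its first zero exists and has $|s_\ell|\ge1/j$. Let $A_jg=(g(z_\ell))_\ell$.

The selected zeros lie in $Z$ and become dense in it. Hence $\ker A_j$ decreases to $\mathcal K$. Lemma 8 applies by Step 3. By symmetry, the free probes in any one copy have intensity at most $\dim\mathcal H/j$. Letting $j\to\infty$ and using Fatou's lemma, we obtain

$$Y_\ell g(z_\ell)=0\quad\text{for all }g\in\mathcal K\text{ and all selected zeros.}$$

*Step 5: triple vanishing.* Let $A_j'g=(g(z_\ell),Y_\ell g(z_\ell))_\ell$. Since $\mathcal K\subset\ker A_j'\subset\ker A_j$, we have

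$$\operatorname{rank}A_j'-\operatorname{rank}A_j\to0.$$

This difference is the dimension of $\mathcal D_j=\{b:(0,b)\in\overline{\operatorname{ran}A_j'}\}$. For $g\in\mathcal K$, apply (11) to $A_j'$. By Step 4 the first component of the derivative vanishes, so

$$\big(\tilde f(z_\ell)\,Y_\ell^2g(z_\ell)/s_\ell\big)_\ell\in\mathcal D_j.$$

Restrict to the probes active at a fixed level $i$. The restricted vector does not depend on $j\ge i$. The closures of the restrictions of the $\mathcal D_j$ have an intersection of dimension zero, so this vector vanishes.

Almost surely $\tilde f(z_\ell)\ne0$. Using a countable dense subset of $\mathcal K$, we conclude that $Y_\ell^2g(z_\ell)=0$ for all $g\in\mathcal K$.

*Step 6: all directions.* Let $\phi$ be smooth. Almost every probe of direction $Y$ avoids the points where $\phi=Y\phi=0$ and $d\phi\ne0$. This is Sard's theorem for the map $(z,t)\mapsto z\exp(-tY)$, with $z$ in the hypersurface $\{\phi=0,\ d\phi\ne0\}$.

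The space $\mathcal K$ is independent of the probes, so we may apply this fact to $g\in\mathcal K$ and its derivatives. Applied to $g$ and $Yg$, it gives $dg=d(Yg)=0$ at the selected zeros. For any left-invariant $Y'$, it follows that

$$YY'g=Y'Yg+[Y,Y']g=0$$

there. Applied to $Y'g$, it gives $d(Y'g)=0$. By density, all derivatives of $g$ of order at most two vanish on $Z$. In particular, $\mathcal L\mathcal K\subset\mathcal K$.

*Step 7: unique continuation.* The field $F$ takes both signs almost surely. To see this, choose many points far apart. The values of $f$ there are nearly independent. They are also independent of $q$, which with high probability is bounded by a fixed constant at half of the points.

Let $\Omega=\mathbb G\setminus\overline{\{F<0\}}$. Both $\Omega$ and its complement have interior points, and $\partial\Omega\subset Z$. For $g\in\mathcal K$, put

$$w(t,\cdot)=\cosh(t\sqrt{\mathcal L})\,g\in\mathcal K.$$

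Then $(\partial_t^2+\sum_iX_i^2)w=0$, and all derivatives of $w$ of order at most two vanish on $\mathbb R\times Z$. So $w1_\Omega$ and $w1_{\Omega^c}$ are $C^2$ solutions of the same equation. They are smooth by [18].

Bony's theorem [22] concerns sums of squares of analytic vector fields whose brackets span every tangent space. It states that a solution on a connected domain that vanishes on a nonempty open set is zero. Both pieces of $w$ therefore vanish, and $g=0$. ∎

## Appendix F: Proof of Lemma 6

Use Appendix D with $\mathbb G=\mathbb R$, $\mathcal H=PW$ and $q=0$. Here $\dim\mathcal H=1/\pi$. By Rice's formula, the zeros of $f$ and $f'$ have total intensity

$$\frac1\pi\left(\sqrt{\frac13}+\sqrt{\frac35}\right)>\frac1\pi.$$

Start two probes at each point of a uniformly shifted lattice of spacing $1/j$. Give one the operator $T=1$ and the other $T=d/dt$. A probe is active if the first zero of $Tf$ lies within $1/j$ of its start and has slope at least $1/j$ in absolute value.

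For large $j$, the active intensity exceeds $1/\pi$. So with positive probability some active probe is not free. Finite families of active rows are independent, because distinct exponential monomials are independent on $[-1,1]$.

Deactivate the free probes. They occur in no relation in $\ker A^*$, so the new system has no free probes. Lemma 8 now shows that $g\in\ker A$ implies $g'\in\ker A$. If an active probe remains, all derivatives of $g'$ vanish at its zero. Since $g$ is entire and square integrable, $g=0$.

The assertion thus holds with positive probability. It is translation invariant and $f$ is ergodic, so it holds almost surely. ∎

## Appendix G: Proof of Lemma 7

Fix a large $m$, and write $\bar u_v=P_mu_v$. The group $\mathbb G/\mathbb S$ is $\mathbb R$. Choose its coordinate $t$ so that $\mathcal L$ acts as $-\partial_t^2$. The two projections in (4) coincide on $L^2(\mathbb R)$. So the kernel of $R$ is $\beta_m\sin(t-s)/(t-s)$. Lemma 4 gives

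$$\sum_{v'\sim v}\|\bar u_v-\bar u_{v'}\|^2=\big(\tfrac23\beta_m+o(1)\big)\lambda,\qquad \sum_{v'\sim v}\|u_v^\perp-u_{v'}^\perp\|^2\le\big(2(1-\beta_m)+o(1)\big)\lambda. \tag{12}$$

Letting $m\to\infty$ and using (1) proves that $\bar\lambda/\lambda\to1/3$.

Choose vertices $v(t)$ converging to points with coordinate $t$, and put $a_t=u_{v(t)}$. Fix $t$ and a small $\tau>0$. Let $b$ be the unit vector along $\bar u_{v(t+\tau)}-\bar u_{v(t)}$. Let $w_v$ be the component of $\bar u_v-\bar u_{v(t)}$ orthogonal to $b$.

The limit curve is smooth, so $\|w_v\|\le C_m\tau^2+o(1)$ on the rescaled ball of radius $3\tau$ about $v(t)$. Also $\|(Lw)_v\|\le\lambda$. Take a cutoff $\chi$ equal to one on the ball of radius $\tau$, supported in that of radius $2\tau$, with increments $O(\sqrt\lambda/\tau)$. We have the identity

$$\sum_{vv'\in\mathcal E}\|\chi_vw_v-\chi_{v'}w_{v'}\|^2=\sum_v\chi_v^2\langle w_v,(Lw)_v\rangle+\sum_{vv'\in\mathcal E}(\chi_v-\chi_{v'})^2\langle w_v,w_{v'}\rangle.$$

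The right side is at most $C_m\tau^2\lambda$ times the number of vertices over the largest ball. By doubling, some vertex $v$ satisfies $\|w_v-w_{v'}\|\le C_m\tau\sqrt\lambda$ for all its neighbors.

By (12), one of these neighbors has $\|\bar u_v-\bar u_{v'}\|^2\ge\lambda/(2d)$. The normalized vector $b_t=\pm(u_v-u_{v'})/\|u_v-u_{v'}\|$ then satisfies

$$\|b_t-b\|\le C_m\tau+C\sqrt{d(1-\beta_m)}+o(1).$$

Let $\tau\to0$ and then $m\to\infty$, and take a diagonal subsequence. ∎

## Appendix H: Proof of Theorem 3

Write $B=2n+1$. The signal extends to a trigonometric polynomial $x$ of degree $n$, with $\|\xi\|^2=\frac B{2\pi}\int_{-\pi}^{\pi}x^2$. We give the estimator the signs on the whole circle.

As $n\to\infty$, the entire function $x(z/n)$ converges in law to the process of Lemma 6. Restrictions of $PW$ to a disc approximate every real polynomial. Hence, for a large fixed $C$ and all large $n$, the event $\mathcal A$ defined by

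$$\sup_{|z|\le3}|x(z/n)-(1+z^2)|<\frac1{100},\qquad \int_{-\pi n}^{\pi n}\frac{x(t/n)^2}{1+t^2}\,dt<C$$

has probability bounded below.

On $\mathcal A$, the function $x$ has exactly two zeros $a\pm ib$ in $|z|\le3/n$, with $na$ close to $0$ and $nb$ close to $1$. Factor

$$x=p_{a,b}\,y,\qquad p_{a,b}(t)=\cosh b-\cos(t-a),$$

and define $\Phi x=p_{a,2b}\,y$. This map is injective on $\mathcal A$ and preserves every sign. It changes $x(0)$ by at least $2$.

By the resultant formula, the Jacobian of $(a,b,y)\mapsto p_{a,b}y$ is $c_n\sinh b\,|y(a+ib)|^2$. By the maximum principle, $y(z/n)/n^2$ is close to $2$ throughout $|z|\le3$. So the Jacobian of $\Phi$ is bounded below.

Moreover, $p_{a,2b}(t)/p_{a,b}(t)=1+O((1+n^2t^2)^{-1})$ for $|t|\le\pi$. Thus $\Phi$ increases $\|\xi\|^2$ by $O(1)$ on $\mathcal A$. It follows that $\Phi$ sends the Gaussian measure restricted to $\mathcal A$ to a measure with bounded Gaussian density.

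Any estimate $\hat x(0)$ based on signs is the same for $x$ and $\Phi x$. Therefore

$$4\,\mathbb P(\mathcal A)\le2\,\mathbb E\big[1_{\mathcal A}\big((x(0)-\hat x(0))^2+(\Phi x(0)-\hat x(0))^2\big)\big]\le C'\,\mathbb E(x(0)-\hat x(0))^2.$$

The same bound holds at every vertex. By (1), every estimate of $\xi$ has mean squared error at least $cB$. On the other hand,

$$\mathbb E\|\xi-\sqrt B\,\hat h\|^2\le O(1)+2\pi B\,\mathbb E\arccos\langle h,\hat h\rangle.$$

This proves the theorem for large $B$. ∎
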